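\documentclass[orivec]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{stmaryrd}

\newcommand{\pp}{\mathrm{p}}
\newcommand{\po}{\mathrm{o}}
\newcommand{\counter}{\mathrm{c}}
\newcommand{\lf}{\mathrm{L}}
\newcommand{\nlf}{\mathrm{NL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\f}[1]{[#1]_{\mathrm{AD}}}
\newcommand{\g}[1]{\llbracket#1\rrbracket_{\mathrm{AD}}}
\newcommand{\fp}[1]{[#1]_{\mathrm{G}}}
\newcommand{\gp}[1]{\llbracket#1\rrbracket_{\mathrm{G}}}
\DeclareMathOperator{\win}{Sat}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\nor}{NOR}

\title{A Short Proof That Attack--Defense Trees under Satisfiability and
Finite Two-Player Binary Zero-Sum Games of Perfect Information Are Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Attack--defense trees model the attacks on a system together with the defenses
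against them. Kordy, Mauw, Melissen and Schweitzer translated these trees into
finite two-player binary zero-sum extensive form games, with perfect
information and alternating moves, and back. They showed that satisfiability
corresponds to winning. We give a short proof of their result, for the same
translations of trees, games, basic assignments and strategies. Monotonicity
removes the quantifiers from the notion of satisfiability, and a game is
evaluated as a tree of NOR gates. Each direction then reduces to one Boolean
identity.
\end{abstract}

\section{Introduction}

An attack tree~\cite{Schn} breaks the goal of an attacker down into
alternatives and into steps that are needed jointly, until only basic actions
remain. Mauw and Oostdijk~\cite{MaOo} supplied these trees with a formal
semantics. Attack--defense trees~\cite{KoMaRaSc} bring in a second player: any
goal may be countered by a goal of the other side, which may in turn be refined
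and countered. In algebraic notation such trees are known as
\emph{attack--defense terms} (ADTerms).

Kordy, Mauw, Melissen and Schweitzer~\cite{KMMS} proved that, as far as
satisfiability is concerned, ADTerms are equivalent to two-player binary
zero-sum extensive form games. These games are finite, have perfect information,
and let the players move in turn. The equivalence consists of translations in
both directions, which respect subterms and carry strategies to basic
assignments and back. Its proof uses three structural inductions, each with
separate cases for the two players. The last induction has eight cases, and in
two of the three the converse implication is left to a similar argument. Two
corollaries about optimal play are derived afterwards. We know of no shorter
published proof.

The contribution of this paper is a proof of all five statements from two
identities, one for each translation. It rests on two observations. First, a
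player is never harmed by performing a basic action. Hence the quantifiers
``for some assignment of one player'' and ``for every assignment of the other''
can both be replaced by the assignment that is true everywhere. Second, the
outcome under two strategies, the outcome under one strategy and the outcome
under optimal play obey the same recursion, in which every non-leaf is a NOR
gate, whoever owns it. The translation of ADTerms into games is then just the
usual way of building $\vee$, $\wedge$ and $x\wedge\lnot y$ from NOR gates.
Since we prove identities, no converse implications remain to be shown.

The theorems and the translations are those of~\cite{KMMS}, and the tools are
also known. Monotonicity of the Boolean functions given by ADTerms is due to
Kordy, Pouly and Schweitzer~\cite{KoPoSc}, and the all-true assignment is used
to name the winner of a scenario in~\cite[Example~3]{KoMaSc}. Evaluating a
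position relative to the player to move is the negamax convention~\cite{KnMo}.
Its Boolean form, the NOR tree, is standard in game tree
evaluation~\cite[Chapter~2]{MoRa}. Reading a conjunction as a choice of the
other player goes back to game semantics for logic~\cite{Hi}. What we add is the
way these tools are combined. No result from the cited works is used without
proof.

Section~\ref{sec:prelim} defines ADTerms and games and makes the two
observations precise. Section~\ref{sec:gtoadt} treats the translation of games,
and Section~\ref{sec:adttog} the translation of ADTerms. The results of these two
sections are proved in the appendix.

\section{Preliminaries}
\label{sec:prelim}

The players are the proponent $\pp$ and the opponent $\po$. The letter $s$ stands
for either of them and $-s$ for the other. Truth values are written $1$ and $0$.
All terms are finite, and every non-leaf has at least one child, as is needed
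for strategies to exist. By a subterm or subgame we mean an occurrence, that is,
a node of the tree together with everything below it.

\subsection{Attack--Defense Trees}

\begin{definition}
Let $\mathbb{B}^\pp$ and $\mathbb{B}^\po$ be disjoint sets of \emph{basic
actions}. The \emph{ADTerms of type $s$} are generated by
\[
t^s ::= b \mid \vee^s(t^s,\ldots,t^s) \mid \wedge^s(t^s,\ldots,t^s) \mid
\counter^s(t^s,t^{-s}), \qquad b\in\mathbb{B}^s .
\]
We write $\tau(t)$ for the type of $t$. A basic action may occur several times.
\end{definition}

A \emph{basic assignment} for $s$ is a map
$\beta^s\colon\mathbb{B}^s\to\{0,1\}$. A \emph{basic assignment profile} $\beta$
consists of one basic assignment for each player. It gives each ADTerm a value:
\begin{align*}
\sat_\beta(b)&=\beta(b),\\
\sat_\beta(\vee^s(t_1,\ldots,t_n))&=\sat_\beta(t_1)\vee\dots\vee\sat_\beta(t_n),\\
\sat_\beta(\wedge^s(t_1,\ldots,t_n))&=\sat_\beta(t_1)\wedge\dots\wedge\sat_\beta(t_n),\\
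\sat_\beta(\counter^s(t_1,t_2))&=\sat_\beta(t_1)\wedge\lnot\sat_\beta(t_2).
\end{align*}

\begin{definition}
The player who is \emph{successful} in $t$ under $\beta$ is $\tau(t)$ if
$\sat_\beta(t)=1$, and $-\tau(t)$ otherwise. We write
\begin{itemize}
\item $t\in\win^s_\beta$ if $s$ is successful in $t$ under $\beta$;
\item $t\in\win^s_{\beta^s}$ if $t\in\win^s_\beta$ for every profile $\beta$ that
extends $\beta^s$;
\item $t\in\win^s$, and call $t$ \emph{satisfiable for $s$}, if
$t\in\win^s_{\beta^s}$ for some $\beta^s$.
\end{itemize}
\end{definition}

Let $(\beta^s,\one)$ be the profile that extends $\beta^s$ by giving the value $1$
to all actions of $-s$, and let $(\one,\one)$ give the value $1$ to all actions of
both players.

\begin{lemma}
\label{lem:one}
For every player $s$ and basic assignment $\beta^s$,
\[
\win^s_{\beta^s}=\win^s_{(\beta^s,\one)}
\qquad\text{and}\qquad
\win^s=\win^s_{(\one,\one)} .
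\]
\end{lemma}

\begin{proof}
Unfold $\sat_\beta(t)$ into a formula in $\vee$, $\wedge$ and $\lnot$. On a path
down from the root, the type changes exactly when a negation is passed. So the
actions of $\tau(t)$ occur only under an even number of negations, and those of
$-\tau(t)$ only under an odd number. Thus $\sat_\beta(t)$ is nondecreasing in the
former and nonincreasing in the latter. In other words, a successful player stays
successful when his own values are raised or those of the other player are
lowered. Hence $\beta^s$ succeeds against every assignment if and only if it
succeeds against $\one$, and some $\beta^s$ does so if and only if $\one$ does.
\qed
\end{proof}

\begin{example}
Let $A,B\in\mathbb{B}^\pp$ and $D\in\mathbb{B}^\po$. The ADTerm
$t=\counter^\pp(\vee^\pp(A,B),\counter^\po(D,A))$ unfolds into
$(A\vee B)\wedge\lnot(D\wedge\lnot A)$. For $D=1$ this equals $A$. So
$t\in\win^\pp_{\beta^\pp}$ exactly when $\beta^\pp(A)=1$.
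\end{example}

\subsection{Two-player Binary Zero-sum Extensive Form Games}

We name an outcome after its winner, writing $\pp$ for the payoff pair $(1,0)$ and
$\po$ for $(0,1)$.

\begin{definition}
The \emph{games with first player $s$} are generated by
\[
g^s ::= \lf^s(\pp)\mid\lf^s(\po)\mid\nlf^s(g^{-s},\ldots,g^{-s}),
\]
where $\lf$ marks a leaf and $\nlf$ a non-leaf. We write $\tau(g)$ for the first
player of $g$, and say that the root of $g$ belongs to this player.
\end{definition}

\begin{definition}
A \emph{partial profile} $\rho$ for a game selects one child at each of some set
of non-leaves. It is a \emph{strategy} for $s$ if this set consists of the
non-leaves of $s$, and a \emph{strategy profile} if it consists of all non-leaves.
A child is \emph{allowed} unless $\rho$ selects one of its siblings. The
\emph{outcome} under $\rho$ is given by $\out_\rho(\lf^s(w))=w$ and
\[
\out_\rho(\nlf^s(g_1,\ldots,g_n))=
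\begin{cases}
s &\text{if $\out_\rho(g_i)=s$ for some allowed $g_i$,}\\
-s &\text{otherwise.}
\end{cases}
\]
\end{definition}

So the players follow $\rho$ where it is defined and play as well as they can
elsewhere. Taking for $\rho$ a strategy profile $\sigma$, a strategy $\sigma^s$ or
the empty map $\emptyset$ gives the three outcome functions $\out_\sigma$,
$\out_{\sigma^s}$ and $\out=\out_\emptyset$ of~\cite{KMMS}.\footnote{The recursion
for $\out$ in~\cite[Definition~5]{KMMS} is printed with an unbound subscript
$\sigma^s$ on its right-hand side. We read it without that subscript, in agreement
with the explanation that follows it there.}

Let $\ell_\rho(g)$ be the truth value of ``the first player loses'', that is, of
$\out_\rho(g)\neq\tau(g)$. As the players alternate, the first player loses exactly
when no allowed child is lost by its own first player. With
$\nor(x_1,\ldots,x_n)=\lnot(x_1\vee\dots\vee x_n)$, this reads
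\begin{equation}
\label{eq:nor}
\ell_\rho(\nlf^s(g_1,\ldots,g_n))=\nor(\ell_\rho(g_i) : g_i\text{ allowed}).
\end{equation}

\section{From Games to ADTerms}
\label{sec:gtoadt}

A choice between moves becomes a disjunction, in which each move is guarded by a
basic action of its own. The following is the translation
of~\cite[Definition~6]{KMMS}.

\begin{definition}
The map $\f{\cdot}$ from games to ADTerms is given by
\begin{subequations}
\begin{align}
\lf^s(s)&\mapsto v^s, \label{eq:f-a}\\
\lf^s(-s)&\mapsto \counter^s(u^s,v^{-s}), \label{eq:f-b}\\
\nlf^s(g_1,\ldots,g_n)&\mapsto
\vee^s(\counter^s(u^s_1,\f{g_1}),\ldots,\counter^s(u^s_n,\f{g_n})), \label{eq:f-c}
\end{align}
\end{subequations}
where each application of a rule uses fresh basic actions of the indicated types.
We call $u^s_i$ the \emph{guard} of $g_i$.
\end{definition}

The rules give $\tau(\f{g})=\tau(g)$, so the resulting terms are well typed. To
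translate strategies, we turn off the guards of the moves that they rule out.

\begin{definition}
For a partial profile $\rho$, let $\beta_\rho$ give the value $0$ to the guards of
the children that are not allowed, and $1$ to every other basic action. For a
strategy profile $\sigma$, put $\g{\sigma}=\beta_\sigma$. For a strategy
$\sigma^s$, let $\g{\sigma^s}$ be the restriction of $\beta_{\sigma^s}$ to
$\mathbb{B}^s$.
\end{definition}

These are the assignments of~\cite[Definition~7]{KMMS}. For $s=\pp$ and $h=g$, the
three parts of the next theorem are Theorem~2, Theorem~3 and Corollary~1 of that
paper.

\begin{theorem}
\label{the:gtoadt}
Let $g$ be a game, $\sigma$ a strategy profile for $g$, and $\sigma^s$ a strategy
of a player $s$ for $g$. For every subgame $h$ of $g$:
\begin{enumerate}
\item[(a)] $\out_\sigma(h)=s$ if and only if $\f{h}\in\win^s_{\g{\sigma}}$;
\item[(b)] $\out_{\sigma^s}(h)=s$ if and only if $\f{h}\in\win^s_{\g{\sigma^s}}$;
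\item[(c)] $\out(h)=s$ if and only if $\f{h}\in\win^s$.
\end{enumerate}
\end{theorem}

In~\cite{KMMS}, part (b) has an induction of its own, because the other player may
use a basic assignment that comes from no strategy. By Lemma~\ref{lem:one} only
his assignment $\one$ matters, and it corresponds to leaving all his moves open.

\section{From ADTerms to Games}
\label{sec:adttog}

The translation in the opposite direction is that of~\cite[Definition~8]{KMMS}.

\begin{definition}
The map $\fp{\cdot}$ from ADTerms to games is given by
\begin{subequations}
\begin{align}
b&\mapsto\nlf^{-s}(\underline{\nlf}^s(\lf^{-s}(-s),\lf^{-s}(s)))
\quad\text{for } b\in\mathbb{B}^s, \label{eq:g-a}\\
\vee^s(t_1,\ldots,t_n)&\mapsto
\nlf^{-s}(\underline{\nlf}^s(\fp{t_1},\ldots,\fp{t_n})), \label{eq:g-b}\\
\wedge^s(t_1,\ldots,t_n)&\mapsto
\underline{\nlf}^{-s}(\nlf^s(\fp{t_1}),\ldots,\nlf^s(\fp{t_n})), \label{eq:g-c}\\
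\counter^s(t_1,t_2)&\mapsto
\underline{\nlf}^{-s}(\nlf^s(\fp{t_1}),\fp{t_2}). \label{eq:g-d}
\end{align}
\end{subequations}
The underlined non-leaf is called a \emph{switch} for $b$ in Rule~\eqref{eq:g-a},
and a \emph{fork} in the other rules.
\end{definition}

This time $\tau(\fp{t})=-\tau(t)$, so moves alternate as required. Non-leaves that
are not underlined have a single child. In particular, the $i$-th child of a fork
has the same outcome as $\fp{t_i}$ under every partial profile.

\begin{definition}
\label{def:gp}
Let $\beta^s$ be a basic assignment. The strategy $\gp{\beta^s}$ of $s$ for
$\fp{t}$ makes the following selections.
\begin{itemize}
\item At a switch for $b\in\mathbb{B}^s$, it selects the leaf with outcome $s$ if
$\beta^s(b)=1$, and the other leaf if $\beta^s(b)=0$.
\item At a fork of $s$, it selects the $i$-th child for some $i$ with
$t_i\in\win^s_{\beta^s}$. If there is no such $i$, it selects the first child.
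\item At any other non-leaf of $s$, it selects the only child.
\end{itemize}
\end{definition}

When several indices qualify, \cite[Definition~9]{KMMS} takes the least one in
Rules~\eqref{eq:g-b} and~\eqref{eq:g-c}, and $i=2$ in Rule~\eqref{eq:g-d}. Our proof
works for every such choice. For $s=\pp$ and $r=t$, the two parts of the next
theorem are Theorem~4 and Corollary~2 of~\cite{KMMS}.

\begin{theorem}
\label{the:adttog}
Let $t$ be an ADTerm and $\beta^s$ a basic assignment for a player $s$. For every
subterm $r$ of $t$:
\begin{enumerate}
\item[(a)] $r\in\win^s_{\beta^s}$ if and only if $\out_{\gp{\beta^s}}(\fp{r})=s$;
\item[(b)] $r\in\win^s$ if and only if $\out(\fp{r})=s$.
\end{enumerate}
\end{theorem}

Since both theorems speak about all subterms, they also yield the preservation of
internal structure stated in~\cite{KMMS}.

\begin{corollary}
\label{cor:structure}
For a game $g$, the map $h\mapsto\f{h}$ is an injection from the subgames of $g$ to
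the subterms of $\f{g}$. For an ADTerm $t$, the map $r\mapsto\fp{r}$ is an injection
from the subterms of $t$ to the subgames of $\fp{t}$. Under either map, a player
wins a subgame in optimal play if and only if the matching subterm is satisfiable
for him.
\end{corollary}

\section{Conclusion}

We have reproved the equivalence of~\cite{KMMS} between ADTerms under
satisfiability and finite alternating win--lose games of perfect information,
including its statements about strategies and subterms. Lemma~\ref{lem:one} turns
each notion of success into the evaluation of a term under one profile, and partial
profiles turn each notion of outcome into the evaluation of one NOR tree. After
that, it only remains to compare two Boolean expressions for each translation rule.

Lemma~\ref{lem:one} also explains why the order of decisions is harmless. In a game
a player may react to earlier moves, whereas a basic assignment is fixed in advance
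and must treat all occurrences of an action alike. This makes no difference to the
winner, because one assignment is best in all subterms and against all replies. The
argument is specific to satisfiability, and we make no claim about attributes, such
as cost, for which performing an action can be a disadvantage.

\appendix
\section{Appendix: proofs}

\begin{proof}[Theorem~\ref{the:gtoadt}]
Let $\rho$ be any partial profile for $g$. We show by induction on $h$ that
\begin{equation}
\label{eq:first}
\sat_{\beta_\rho}(\f{h})=\lnot\ell_\rho(h).
\end{equation}
If $h$ is a leaf, both sides are $1$ in Rule~\eqref{eq:f-a} and $0$ in
Rule~\eqref{eq:f-b}. If $h$ has children $h_i$ with guards $u_i$, then
Rule~\eqref{eq:f-c}, the induction hypothesis and~\eqref{eq:nor} give
\[
\sat_{\beta_\rho}(\f{h})
=\bigvee_i\bigl(\beta_\rho(u_i)\wedge\lnot\sat_{\beta_\rho}(\f{h_i})\bigr)
=\bigvee_{h_i\text{ allowed}}\ell_\rho(h_i)
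=\lnot\ell_\rho(h).
\]
As $\tau(\f{h})=\tau(h)$, identity~\eqref{eq:first} says that $\out_\rho(h)$ is the
player who is successful in $\f{h}$ under $\beta_\rho$. For $\rho=\sigma$,
$\sigma^s$ and $\emptyset$, the profile $\beta_\rho$ is $\g{\sigma}$,
$(\g{\sigma^s},\one)$ and $(\one,\one)$, respectively. With Lemma~\ref{lem:one},
these three instances are (a), (b) and (c).
\qed
\end{proof}

\begin{proof}[Theorem~\ref{the:adttog}]
For (a), put $\beta=(\beta^s,\one)$ and $\rho=\gp{\beta^s}$. For (b), put
$\beta=(\one,\one)$ and $\rho=\emptyset$. We show by induction on $r$ that
\begin{equation}
\label{eq:second}
\ell_\rho(\fp{r})=\sat_\beta(r).
\end{equation}
As $\tau(\fp{r})=-\tau(r)$, this identity says that $\out_\rho(\fp{r})$ is the
player who is successful in $r$ under $\beta$. With Lemma~\ref{lem:one}, it
therefore proves the theorem.

If $r$ is a basic action, then $\tau(r)$ wins $\fp{r}$ exactly when his winning leaf
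is allowed at the switch. By the choice of $\beta$ and $\rho$, this happens exactly
when $\beta(r)=1$.

Otherwise let $t_1,\ldots,t_n$ be the arguments of $r$, and put
$x_i=\sat_\beta(t_i)=\ell_\rho(\fp{t_i})$. Among the nodes created by the rule for
$r$, only the fork can have a child that is not allowed, and only if we are in (a)
and the fork belongs to $s$. In that case, by the induction hypothesis and
Lemma~\ref{lem:one}, the $i$-th child has outcome $s$ under $\rho$ exactly when
$t_i\in\win^s_{\beta^s}$. So by Definition~\ref{def:gp}, the selected child has
outcome $s$ if any child does. At all the created nodes we may thus take the NOR
in~\eqref{eq:nor} over all children. For Rules~\eqref{eq:g-b}, \eqref{eq:g-c}
and~\eqref{eq:g-d}, the value $\ell_\rho(\fp{r})$ is then, respectively,
\begin{align*}
\nor(\nor(x_1,\ldots,x_n))&=x_1\vee\dots\vee x_n,\\
\nor(\nor(x_1),\ldots,\nor(x_n))&=x_1\wedge\dots\wedge x_n,\\
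\nor(\nor(x_1),x_2)&=x_1\wedge\lnot x_2 .
\end{align*}
In each line the right-hand side is $\sat_\beta(r)$.
\qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:structure}]
Every translation rule places the images of the children in disjoint positions
strictly below a new root, so both maps are injective. The last sentence is
Theorem~\ref{the:gtoadt}(c) together with Theorem~\ref{the:adttog}(b).
\qed
\end{proof}

\end{document}
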